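# GLOBAL MINIMIZATION OF THE CONDITION NUMBER OF A GRAM MATRIX: FREE WEIGHTS AND SQUARE VANDERMONDE MATRICES ON [−1, 1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Womersley and Ye proved that a smoothing method for minimizing the condition number of a Gram matrix accumulates only at Clarke stationary points, provided the matrix is nonsingular on the whole feasible set. We obtain this conclusion for a modified method when the matrix is nonzero on the feasible set and nonsingular at the starting point. We then replace stationarity by global optimality, with rates, for two node selection problems on $[-1,1]$. When both weights and nodes vary, every nonsingular Clarke stationary point is a global minimizer, for every polynomial basis, and the error in the condition number after $k$ iterations is $O(k^{-1/2})$. The iterates converge linearly if the basis is orthonormal for a measure with infinite support in $[-1,1]$. For the square Vandermonde matrix of order $n\ge3$ with unit weights, we prove that the optimal node set is unique and symmetric, and that the method converges to it linearly from every symmetric set of distinct nodes. With unit weights and more nodes than basis functions, nonglobal local minimizers can occur.

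**Key words:** Condition number, Gram matrix, Vandermonde matrix, smoothing method, global minimizer, symmetrization.

## 1. Introduction

Let $S_n$ be the space of real symmetric matrices of order $n\ge2$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Let $S_n^+$ and $S_n^{++}$ be its positive semidefinite and positive definite cones. A nonzero $A\in S_n^+$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ has condition number $\kappa(A)=\lambda_1(A)/\lambda_n(A)\in[1,\infty]$. We study the problem

$$\text{minimize } f(x):=\kappa(A(x))\quad\text{subject to } x\in\mathcal X. \tag{1.1}$$

We always assume that $\mathcal X\subset R^m$ is compact and convex, that $A(\cdot)$ is continuously differentiable near $\mathcal X$, that $A(x)\in S_n^+\setminus\{0\}$ on $\mathcal X$, and that

$$\mathcal X_+=\{x\in\mathcal X: A(x)\in S_n^{++}\}$$

is nonempty. The level sets of $f$ are then compact subsets of $\mathcal X_+$, so the minimum $f^*$ is attained.

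The main theorem of Chen, Womersley and Ye [4, Theorem 3.6] concerns $A(x)=V(x)^TV(x)$ with $\mathcal X_+=\mathcal X$. It states that the accumulation points of the smoothing projected gradient (SPG) method [18] are Clarke stationary. It gives no rate, and global optimality follows only under pseudo-convexity [4, Corollary 3.7], which is established there for weights at fixed nodes.

The motivating example in [4] is the weighted Vandermonde-like matrix with rows $w_ip(a_i)^T$, $i=1,\dots,\ell$. Here $\ell\ge n$, and $p=(p_0,\dots,p_{n-1})^T$ is a basis of the polynomials of degree at most $n-1$. We consider two versions in which the nodes move.

**Problem I (free weights).** The basis and $\ell\ge n$ are arbitrary, $x=(w,a)$, and

$$A(x)=\sum_{i=1}^\ell w_i^2M(a_i),\qquad \mathcal X=\Big\{w\ge0:\sum_i w_i=1\Big\}\times[-1,1]^\ell, \tag{1.2}$$

where $M(\tau)=p(\tau)p(\tau)^T$. Normalizing $w$ loses nothing, since $\kappa$ is scale invariant.

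**Problem II (unit weights).** Here $\ell=n\ge3$, $x=a$, and

$$A(a)=V(a)^TV(a),\quad V(a)=(a_i^{\,j-1})_{i,j=1}^n,\quad \mathcal X=\{-1\le a_1\le\dots\le a_n\le1\}.$$

For $n=11$ this is the problem treated numerically in [4, Figure 4.1]. In both problems nodes may coincide, so $\mathcal X_+\ne\mathcal X$.

Later work on smoothing methods gives complexity bounds [3, 6] and convergence of the whole sequence [16] for related nonconvex problems. These results concern stationary points. Global rates are known under hidden convexity [7], including $\tilde O(\varepsilon^{-3})$ subgradient steps in the nonsmooth case. They require an invertible change of variables that makes the problem convex, whereas the map $x\mapsto A(x)$ in (1.2) is not injective.

Condition numbers can be minimized over suitable convex sets of matrices by convex programming [13, 14]. For Problem I with monomials, Ye and Zhou [17] show that there is a symmetric optimal design with $n$ nodes. Such results do not determine whether a local method in $(w,a)$ can be trapped.

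The closest result on that question is due to Hu, Yang and Stufken [9]. Using Chebyshev systems, they prove optimality of critical points in certain classes of saturated designs, for differentiable criteria with the usual concavity and monotonicity properties. The condition number lacks these properties. Zero counting is also used in [12] to exclude spurious minima of kernel discrepancies.

For real Vandermonde matrices, Beckermann [2] determined the exponential growth rate of the optimal condition number. Gautschi [8], working on the real line with the maximum norm, observed that optimal nodes are symmetric if they are unique. We know of no earlier proof of uniqueness or symmetry for Problem II.

In section 2, we show that all Clarke stationary points of Problem I in $\mathcal X_+$ are global minimizers, and we give a quantitative form of this fact.

In section 3, we prove a symmetrization inequality for both extreme eigenvalues in Problem II and deduce that its minimizer is unique.

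In section 4, we describe a smoothing method and prove stationarity without assuming $\mathcal X_+=\mathcal X$. The main result, Theorem 4.3, gives rates of convergence to the global minimum. It holds from every nonsingular starting point in Problem I and from every symmetric nonsingular one in Problem II.

In section 5, we illustrate the scope and the limits of these results.

We write $g=\ln f$ and $g^*=\ln f^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the Euclidean norm of the monomial coefficients of a polynomial. The projection onto $\mathcal X$ is $\Pi$, and $N_{\mathcal X}(x)$ is the normal cone. The positive constant $C$ may change from line to line.

## 2. Stationary points of $\kappa(A(x))$

### 2.1. A measure of stationarity

For $A\in S_n^{++}$, let $\mathcal G(A)$ be the set of matrices

$$G=\frac{P}{\lambda_1(A)}-\frac{Q}{\lambda_n(A)},$$

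where $P,Q\in S_n^+$ have trace one, $AP=\lambda_1(A)P$ and $AQ=\lambda_n(A)Q$. Every such $G$ satisfies

$$\langle G,A\rangle=0,\qquad \langle G,B\rangle\le\frac{\lambda_1(B)}{\lambda_1(A)}-\frac{\lambda_n(B)}{\lambda_n(A)}\quad\text{for all } B\in S_n. \tag{2.1}$$

The function $\kappa$ is Clarke regular on $S_n^{++}$, and $\partial\kappa(A)=\kappa(A)\mathcal G(A)$ [14, Proposition 4.2]. For $x\in\mathcal X$ and $G\in S_n$, define

$$\Gamma(x,G)=\max_{y\in\mathcal X}\ \langle G,A'(x)[x-y]\rangle\ge0 .$$

This function is continuous. A point $x\in\mathcal X_+$ is *Clarke stationary* if $0\in\partial f(x)+N_{\mathcal X}(x)$. By the chain rule [5, Theorem 2.3.10], this holds exactly when $\Gamma(x,G)=0$ for some $G\in\mathcal G(A(x))$. Every minimizer of (1.1) is Clarke stationary.

### 2.2. Free weights and nodes

We use only the following properties of $M$, for some integer $d\ge2$.

* (M1) The entries of $M$ are polynomials of degree at most $2d-2$, and $M(\tau)\in S_n^+\setminus\{0\}$ on $[-1,1]$.
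* (M2) The matrix $M(\tau_1)+\dots+M(\tau_{d-1})$ is singular for all $\tau_j\in[-1,1]$.

They hold for $M=pp^T$ with $d=n$. From now on, Problem I means (1.2) with any $M$ satisfying (M1) and (M2).

**LEMMA 2.1.** *Let $\delta>0$, and let $-1\le b_1<\dots<b_d\le1$ satisfy $b_{i+1}-b_i\ge\delta$. Suppose a polynomial $q$ of degree at most $2d-2$ satisfies*

$$|q(b_i)|\le\eta,\qquad q'(b_i)(\tau-b_i)\ge-\eta\qquad(1\le i\le d,\ \tau\in[-1,1]).$$

*Then $q\ge-C\eta$ on $[-1,1]$, where $C$ depends only on $d$ and $\delta$.*

*Proof.* We use Hermite interpolation, as in the classical theory of moment spaces [10]. For $1<i<d$, the choices $\tau=b_{i\pm1}$ give $|q'(b_i)|\le\eta/\delta$.

Let $h$ be the polynomial of degree at most $2d-3$ with $h(b_i)=q(b_i)$ for all $i$ and $h'(b_i)=q'(b_i)$ for $1<i<d$. The admissible node sets form a compact set on which this interpolation problem is nonsingular. Hence $|h|+|h'|\le C\eta$ on $[-1,1]$. For some real $\gamma$,

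$$q=h+\gamma\psi,\qquad \psi(\tau)=(\tau-b_1)(b_d-\tau)\prod_{1<i<d}(\tau-b_i)^2 .$$

We have $\psi'(b_1)\ge\delta^{2d-3}$ and $\psi'(b_d)\le-\delta^{2d-3}$. The hypothesis on $q'$ gives

$$\gamma\psi'(b_i)(\tau-b_i)\ge-C\eta\qquad(i\in\{1,d\},\ \tau\in[-1,1]). \tag{2.2}$$

If $\gamma\le0$, take $i=1$ and $\tau=b_d$ to get $|\gamma|\le C\eta$, which proves the claim.

If $\gamma>0$, then $\gamma\psi\ge0$ on $[b_1,b_d]$. For $\tau<b_1$, (2.2) gives $\gamma|\psi(\tau)|\le C\gamma(b_1-\tau)\le C\eta$. The case $\tau>b_d$ follows in the same way with $i=d$. □

**PROPOSITION 2.2.** *In Problem I, let $K\subset\mathcal X_+$ be compact. There is $C$ such that, whenever $x\in K$, $G\in S_n$ and $\langle G,A(x)\rangle=0$,*

$$\langle G,M(\tau)\rangle\ge-C\,\Gamma(x,G)\qquad\text{for all }\tau\in[-1,1].$$

*Proof.* By (M2), every $x\in K$ has at least $d$ distinct nodes with positive weights. Thus the continuous function

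$$\max_{|S|=d}\ \min\{w_i,\ |a_i-a_j| : i,j\in S,\ i\ne j\}$$

has a positive minimum $\delta$ on $K$.

Put $q(\tau)=\langle G,M(\tau)\rangle$ and $\Gamma=\Gamma(x,G)$. The partial derivatives of $\langle G,A(x)\rangle$ with respect to $w_i$ and $a_i$ are $\gamma_i=2w_iq(a_i)$ and $w_i^2q'(a_i)$. Moreover, $\sum_iw_i\gamma_i=2\langle G,A(x)\rangle=0$.

In the definition of $\Gamma$, choose $y$ by replacing $w$ with the $i$th vertex of the simplex. This gives $\gamma_i\ge-\Gamma$ for every $i$, and therefore

$$-\Gamma\le w_i\gamma_i=-\sum_{j\ne i}w_j\gamma_j\le\Gamma .$$

Hence $w_i^2|q(a_i)|\le\Gamma$. Choosing $y$ by replacing only $a_i$ with $\tau$ gives $w_i^2q'(a_i)(\tau-a_i)\ge-\Gamma$. Now apply Lemma 2.1 to the nodes of a maximizing set $S$, with $\eta=\Gamma/\delta^2$. □

**THEOREM 2.3.** *Every Clarke stationary point $x\in\mathcal X_+$ of Problem I is a global minimizer. More precisely, $f(x)\le\kappa(\int M\,d\nu)$ for every nonzero finite positive measure $\nu$ on $[-1,1]$.*

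*Proof.* Choose $G\in\mathcal G(A(x))$ with $\Gamma(x,G)=0$, and let $B=\int M\,d\nu$. Proposition 2.2 gives $\langle G,B\rangle\ge0$, so (2.1) yields $\kappa(B)\ge\kappa(A(x))$. Every $A(y)$ with $y\in\mathcal X$ is such a matrix $B$. □

We call Problem I *orthonormal* if $\int M\,d\nu=I$ for a finite positive measure $\nu$ on $[-1,1]$ with infinite support. The normalized Chebyshev and Legendre bases are examples. In this case $f^*=1$, by Theorem 2.3 applied to a minimizer.

**PROPOSITION 2.4.** *Let Problem I be orthonormal, let $K\subset\mathcal X_+$ be compact, and let $\mathcal L$ be the linear span of the matrices $M(\tau)$, $\tau\in[-1,1]$. There is $C$ such that, whenever $x\in K$, $\langle G,A(x)\rangle=0$ and $\operatorname{tr}G\le0$,*

$$|\langle G,H\rangle|\le C\,\Gamma(x,G)\|H\|\qquad\text{for all }H\in\mathcal L .$$

*Proof.* In the notation of Proposition 2.2, the polynomial $q+C\Gamma$ is nonnegative on $[-1,1]$, while $\int q\,d\nu=\operatorname{tr}G\le0$. Its $L^1(\nu)$ norm is therefore $O(\Gamma)$. Since $\nu$ has infinite support, this is a norm on the polynomials of degree at most $2d-2$. Hence $\max_{[-1,1]}|q|\le C\Gamma$. Expanding $H$ in a fixed basis of $\mathcal L$ made of matrices $M(\tau_j)$ completes the proof. □

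## 3. $\kappa(A(a))$ with a square Vandermonde matrix

This section concerns Problem II, where $\mathcal X_+$ consists of the vectors in $\mathcal X$ with distinct entries. Put $i'=n+1-i$, and define the reflection $J$ by $(Ja)_i=-a_{i'}$. It is a linear isometry preserving $\mathcal X$, and $A(Ja)$ has the same eigenvalues as $A(a)$. We call $a$ *symmetric* if $Ja=a$.

### 3.1. The extreme eigenvalues

The entries of $A(a)$ are the power sums $s_{j+k}(a)=\sum_ia_i^{j+k}$, $0\le j,k<n$. Let $E(a)$ be the principal submatrix with even $j$ and $k$. Its order is at least two, and its entries are positive on $\mathcal X_+$.

For real nodes $a_1<\dots<a_n$ and $c\in R^n$, put

$$\omega_i(z)=\prod_{k\ne i}(z-a_k),\qquad D_i=|\omega_i(a_i)|,\qquad v_{a,c}=\sum_{i=1}^n\frac{c_i}{D_i}\,\omega_i .$$

Then $v_{a,c}$ is the polynomial of degree at most $n-1$ with $v_{a,c}(a_i)=(-1)^{n-i}c_i$. Define $R(a)\in S_n$ by $c^TR(a)c=\|v_{a,c}\|^2$. Since $V$ maps coefficients to values, $R(a)$ is obtained from $V^{-T}V^{-1}$ by conjugation with a diagonal sign matrix. So it has the eigenvalues of $A(a)^{-1}$, and

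$$\lambda_n(A(a))^{-1}=\max_{\|c\|=1}\|v_{a,c}\|^2 . \tag{3.1}$$

**PROPOSITION 3.1.** *Let $a\in\mathcal X_+$ be symmetric.*

*(i) The entries of $R(a)$ are nonnegative, and $\lambda_n(A(a))$ is simple. The maximum in (3.1) is attained at a vector with $c_i=c_{i'}>0$ for all $i$.*

*(ii) The eigenvalue $\lambda_1(A(a))$ is simple and equals $\lambda_1(E(a))$.*

*Proof.* (i) By Parseval's identity, $D_iD_jR_{ij}$ is the mean of $\operatorname{Re}(\omega_i(z)\overline{\omega_j(z)})$ over $z=e^{\mathrm i\theta}$. For $i\ne j$, this function equals

$$\Big[(1+a_i)(1+a_j)\sin^2\tfrac\theta2+(1-a_i)(1-a_j)\cos^2\tfrac\theta2\Big]\prod_{k\ne i,j}|z-a_k|^2 .$$

Thus $R_{ij}\ge0$, with equality only if $\{a_i,a_j\}=\{-1,1\}$. Since $n\ge3$, equality is impossible for adjacent indices, so $R$ is irreducible. By the Perron–Frobenius theorem, its largest eigenvalue is simple and has a unique positive unit eigenvector $c$. Symmetry of $a$ gives $\omega_{i'}(z)=(-1)^{n-1}\omega_i(-z)$. Hence $R_{i'j'}=R_{ij}$, and so $c_{i'}=c_i$.

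(ii) The odd power sums vanish, so $A(a)$ splits into $E(a)=(s_{2j+2k})$ and a block $(s_{2j+2k+2})$ of no larger order. We have $0\le s_{2k+2}\le s_{2k}$ and $s_2<s_0$. The second block, padded with zeros if necessary, is thus entrywise at most $E(a)$ and different from it. The Perron–Frobenius theorem gives both assertions. □

### 3.2. Symmetrization

Replacing $a$ by $(a+Ja)/2$ centres each pair $a_i,a_{i'}$ at the origin, in the manner of Steiner symmetrization. We first apply this operation to the zeros of a polynomial.

**LEMMA 3.2.** *Let $r_1,\dots,r_N\in[-1,1]$ and $\bar r_j=(r_j-r_{N+1-j})/2$. Then $v(z)=\prod_j(z-r_j)$ and $\bar v(z)=\prod_j(z-\bar r_j)$ satisfy $\|\bar v\|\le\|v\|$.*

*Proof.* Let $\mathbb E$ denote the mean over $z=e^{\mathrm i\theta}$. Put $t=-\cos2\theta$ and

$$h(r,t)=|z^2-r^2|^2=1+r^4+2r^2t .$$

The zeros of $\bar v$ are symmetric about the origin, so

$$|\bar v(z)|^2=|\bar v(z)\bar v(-z)|=\prod_jh(\bar r_j,t)^{1/2}=:W(t).$$

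The function $W$ is nondecreasing on $[-1,1]$. For $t>-1$, define

$$\Delta_j(t)=\ln h(r_j,t)+\ln h(r_{N+1-j},t)-2\ln h(\bar r_j,t).$$

The Cauchy–Schwarz inequality and $e^s\ge1+s$ give

$$\|v\|^2\ge\mathbb E|v(z)v(-z)|=\mathbb E\Big[W\exp\Big(\frac14\sum_j\Delta_j\Big)\Big]\ge\|\bar v\|^2+\frac14\sum_j\mathbb E[W\Delta_j].$$

It remains to show that $\mathbb E[W\Delta_j]\ge0$.

Put $\alpha=r_j$ and $\beta=-r_{N+1-j}$. If $\alpha=\beta$, then $\Delta_j=0$. Otherwise $\Delta_j$ has the sign of

$$h(\alpha,t)h(\beta,t)-h\big(\tfrac{\alpha+\beta}2,t\big)^2,$$

a polynomial in $t$ of degree at most two. It is positive at $t=1$, because $h(r,1)=(1+r^2)^2$ and $\ln(1+r^2)$ is strictly convex on $[-1,1]$. It is negative at $t=-1$, because $h(r,-1)=(1-r^2)^2$ and

$$\sqrt{(1-\alpha^2)(1-\beta^2)}\le1-\tfrac{\alpha^2+\beta^2}{2}<1-\big(\tfrac{\alpha+\beta}2\big)^2 .$$

Consequently there is $t_0\in(-1,1)$ with $(t-t_0)\Delta_j(t)\ge0$ on $(-1,1]$.

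For $|r|\le1$, the function $\ln|z^2-r^2|$ is integrable on the circle and has mean zero, by Jensen's formula. Hence $\mathbb E\Delta_j=0$, and

$$\mathbb E[W\Delta_j]=\mathbb E[(W(t)-W(t_0))\Delta_j(t)]\ge0 .\qquad\square$$

**THEOREM 3.3.** *In Problem II, let $a\in\mathcal X_+$ and $b=(a+Ja)/2$. Then $b\in\mathcal X_+$ and*

$$\lambda_n(A(b))\ge\lambda_n(A(a)),\qquad \lambda_1(A(b))\le\lambda_1(A(a)).$$

*If $a$ is not symmetric, the second inequality is strict, and hence $f(b)<f(a)$.*

*Proof.* The entries of $a$ and $Ja$ are strictly increasing, so $b\in\mathcal X_+$. Convexity of $\tau^{2k}$ gives $s_{2k}(b)\le s_{2k}(a)$, strictly if $k\ge1$ and $a\ne Ja$. Testing with the positive eigenvector of $E(b)$ and using Proposition 3.1(ii), we obtain

$$\lambda_1(A(b))=\lambda_1(E(b))\le\lambda_1(E(a))\le\lambda_1(A(a)).$$

The first inequality here is strict if $a\ne Ja$.

Next, let $c$ be the vector given by Proposition 3.1(i) at $b$. The polynomial $v=v_{a,c}$ alternates in sign at the nodes $a_i$, so

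$$v(z)=\gamma\prod_{j=1}^{n-1}(z-r_j),\qquad\gamma>0,\quad a_j<r_j<a_{j+1}.$$

Put $\bar r_j=(r_j-r_{n-j})/2$ and $\bar v(z)=\gamma\prod_j(z-\bar r_j)$. In the identity

$$b_i-\bar r_j=\tfrac12\big[(a_i-r_j)+(r_{n-j}-a_{i'})\big],$$

both terms are positive if $j<i$, and both are negative if $j\ge i$. Applying the arithmetic–geometric mean inequality to each factor gives

$$\bar c_i:=(-1)^{n-i}\bar v(b_i)\ge\sqrt{|v(a_i)|\,|v(a_{i'})|}=\sqrt{c_ic_{i'}}=c_i .$$

Thus $\bar v=v_{b,\bar c}$ with $\bar c\ge c>0$ entrywise. By (3.1), Lemma 3.2 and the nonnegativity of the entries of $R(b)$,

$$\lambda_n(A(a))^{-1}\ge\|v\|^2\ge\|\bar v\|^2=\bar c^TR(b)\bar c\ge c^TR(b)c=\lambda_n(A(b))^{-1}.\qquad\square$$

### 3.3. Symmetric nodes

By Proposition 3.1, $g$ is analytic in a neighbourhood in $R^n$ of each symmetric point of $\mathcal X_+$. The next proof uses the idea behind Kingman's theorem on log-convexity of the Perron root [11].

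**THEOREM 3.4.** *Problem II has a unique minimizer $a^*$. It is symmetric, and it is the only symmetric Clarke stationary point in $\mathcal X_+$. For every compact set $K\subset\mathcal X_+$ of symmetric points, there is $C$ such that*

$$g(a)-g^*\le C\|\nabla g(a)+\zeta\|^2\qquad(a\in K,\ \zeta\in N_{\mathcal X}(a)). \tag{3.2}$$

*Proof.* Let $N=\lfloor n/2\rfloor$, and let $a(y)$ be the symmetric vector whose positive nodes are $e^{y_1},\dots,e^{y_N}$. This parametrizes the symmetric points of $\mathcal X_+$ by the convex set $\mathcal Y=\{y_1<\dots<y_N\le0\}$. We claim that $\hat g(y)=g(a(y))$ has a positive definite Hessian at every $y^0\in\mathcal Y$.

Let $u$ be the positive unit eigenvector of $E(a(y^0))$, and let $c$ be given by Proposition 3.1(i) at $a(y^0)$. For all $y\in R^N$ near $y^0$,

$$\hat g(y)\ge\ln\big(u^TE(a(y))u\big)+\ln\|v_{a(y),c}\|^2, \tag{3.3}$$

with equality at $y^0$. So it suffices to prove the claim for the right side.

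The function $u^TE(a(y))u$ is a combination, with positive coefficients, of exponentials of linear forms. These include $1,e^{2y_1},\dots,e^{2y_N}$. The Hessian of its logarithm is the covariance matrix of a probability distribution that charges every exponent vector. These vectors affinely span $R^N$, so this Hessian is positive definite.

For the second term, group the indices $i$ and $i'$ in $v_{a(y),c}$, using $c_i=c_{i'}$ and $D_i=D_{i'}$. If $a_i=e^{y_l}$, then

$$\omega_i(z)+\omega_{i'}(z)=2z^{\,n+1-2N}\prod_{k\ne l}(z^2-e^{2y_k}).$$

For odd $n$, the middle node has $\omega_i(z)=\prod_k(z^2-e^{2y_k})$. Only powers $z^{n-1-2j}$ occur in these polynomials. Each such coefficient is $(-1)^j$ times a nonnegative combination of exponentials of linear forms.

Each $1/D_i$ is a positive multiple of a product of factors $e^{-y_k}$ and $|e^{2y_k}-e^{2y_l}|^{-1}$. These factors are log-convex for ordered $y$, since

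$$\ln(e^{2y_k}-e^{2y_l})=y_k+y_l+\ln\big(2\sinh(y_k-y_l)\big)$$

is concave for $y_k>y_l$. Sums and products preserve log-convexity. Hence $\|v_{a(y),c}\|^2$ is log-convex, and the claim follows.

By Theorem 3.3, every minimizer is symmetric. Since $\hat g$ is strictly convex on $\mathcal Y$, there is exactly one, $a^*=a(y^*)$.

The convex hull of $y^*$ and the parameters of $K$ is a compact subset of $\mathcal Y$, on which $\nabla^2\hat g\succeq\sigma I$ for some $\sigma>0$. For $a=a(y)\in K$, the vector $\xi=a'(y)[y^*-y]$ lies in the tangent cone of $\mathcal X$ at $a$, and $\|\xi\|\le\sqrt2\|y^*-y\|$. Thus $\langle\zeta,\xi\rangle\le0$, and

$$g(a)-g^*\le-\langle\nabla g(a)+\zeta,\xi\rangle-\frac\sigma2\|y^*-y\|^2\le\frac1\sigma\|\nabla g(a)+\zeta\|^2 .$$

This proves (3.2). At a symmetric Clarke stationary point we may take $\zeta=-\nabla g(a)$, which gives $a=a^*$. □

## 4. Smoothing approximation

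We return to the general problem (1.1). The smoothing function in [4] is a quotient whose denominator can vanish unless the smoothing parameter is small relative to $\lambda_n$. We avoid this restriction by applying exponential smoothing to $\ln A$. For $A\in S_n^{++}$ and $0<\mu\le1$, define

$$\Phi(A,\mu)=\mu\ln\operatorname{tr}A^{1/\mu}+\mu\ln\operatorname{tr}A^{-1/\mu},\qquad \Phi_0(A,\mu)=\Phi(A,\mu)-2\mu\ln n .$$

Thus $\Phi$ is the logarithm of the condition number in a Schatten norm. Its gradient in $A$ is

$$G(A,\mu)=\frac{A^{1/\mu-1}}{\operatorname{tr}A^{1/\mu}}-\frac{A^{-1/\mu-1}}{\operatorname{tr}A^{-1/\mu}} . \tag{4.1}$$

**PROPOSITION 4.1.** *Let $A\in S_n^{++}$, $0<\mu\le1$ and $G=G(A,\mu)$.*

*(i) The function $\Phi$ is nondecreasing in $\mu$, and $0\le\Phi-\ln\kappa(A)\le2\mu\ln n$. Moreover,*

$$\mu\ln\Big(1+\frac{(\ln\kappa(A))^2}{n^2\mu^2}\Big)\le\Phi_0\le\frac{(\ln\kappa(A))^2}{2\mu}. \tag{4.2}$$

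*(ii) We have $\langle G,A\rangle=0$ and $\|G\|\le2/\lambda_n(A)$. As $A\to\bar A\in S_n^{++}$ and $\mu\downarrow0$, all accumulation points of $G$ belong to $\mathcal G(\bar A)$.*

*(iii) For $H\in S_n$, $|D_A^2\Phi[H,H]|\le4\|H\|^2/(\mu\lambda_n(A)^2)$.*

*(iv) With $\sigma_+=(n^{-1}\operatorname{tr}A^{1/\mu})^\mu\le\lambda_1(A)$,*

$$\Phi_0-\ln\kappa(B)\le-\frac{\sigma_+}{\lambda_1(B)}\langle G,B\rangle\qquad\text{for all }B\in S_n^{++}.$$

*(v) If both extreme eigenvalues of $\bar A\in S_n^{++}$ are simple, then $\Phi-\ln\kappa$ and its first two derivatives in $A$ are $O(\mu^2)$, uniformly near $\bar A$.*

*Proof.* (i) The first two statements are standard properties of the $\ell^{1/\mu}$ norms of the vectors $(\lambda_i)$ and $(\lambda_i^{-1})$. For (4.2), write

$$e^{\Phi_0/\mu}=\frac1{n^2}\sum_{i,j}\cosh\frac{\ln(\lambda_i/\lambda_j)}{\mu}.$$

The upper bound follows from $\cosh s\le e^{s^2/2}$. For the lower bound, use $\cosh s\ge1+s^2/2$ for the pairs $(1,n)$ and $(n,1)$, and $\cosh s\ge1$ for the others.

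(ii) We have $G=A^{-1}(P_\mu-Q_\mu)$, where $P_\mu$ and $Q_\mu$ are $A^{1/\mu}$ and $A^{-1/\mu}$ normalized to trace one. This gives the first two statements. In the limit, $(\lambda_i/\lambda_1)^{1/\mu}\to0$ whenever $\lambda_i(\bar A)<\lambda_1(\bar A)$. Hence any accumulation point $P$ of $P_\mu$ satisfies $\langle P,\bar A\rangle=\lambda_1(\bar A)$, which forces $\bar AP=\lambda_1(\bar A)P$. The argument for $Q_\mu$ is the same.

(iii) The gradient of $Y\mapsto\mu\ln\operatorname{tr}e^{Y/\mu}$ is positive semidefinite with trace one. Its second derivative in the direction $H$ lies in $[0,\|H\|^2/\mu]$ by [15]. Differentiating

$$\ln A=\int_0^\infty\big[(1+s)^{-1}I-(A+sI)^{-1}\big]\,ds$$

bounds the first and second derivatives of $\ln A$ in the direction $H$ by $\|H\|/\lambda_n$ and $\|H\|^2/\lambda_n^2$. Apply the chain rule with $Y=\pm\ln A$.

(iv) Let $\sigma_-=(n^{-1}\operatorname{tr}A^{-1/\mu})^{-\mu}$, so that $e^{\Phi_0}=\sigma_+/\sigma_-$. By the power mean inequality, the first fraction in (4.1) has trace at most $1/\sigma_+$, and the second has trace at least $1/\sigma_-$. Therefore

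$$-\langle G,B\rangle\ge\frac{\lambda_n(B)}{\sigma_-}-\frac{\lambda_1(B)}{\sigma_+}=\frac{\lambda_1(B)}{\sigma_+}\big(e^{\Phi_0-\ln\kappa(B)}-1\big).$$

Now use $e^s-1\ge s$.

(v) We have $\mu\ln\operatorname{tr}A^{1/\mu}-\ln\lambda_1=\mu\ln(1+T)$, where, for $A$ near $\bar A$,

$$T=\sum_{i\ge2}\Big(\frac{\lambda_i}{\lambda_1}\Big)^{1/\mu}=\frac1{2\pi\mathrm i}\oint\Big(\frac z{\lambda_1(A)}\Big)^{1/\mu}\operatorname{tr}(zI-A)^{-1}\,dz .$$

The contour is the circle with diameter $[\lambda_n(\bar A)/2,\ (\lambda_1(\bar A)+\lambda_2(\bar A))/2]$. Near $\bar A$, the function $\lambda_1$ is analytic, and $|z|/\lambda_1(A)\le\theta<1$ on the contour. Thus $T$ and its first two derivatives are $O(\mu^{-2}\theta^{1/\mu})$, which is $O(\mu^2)$. Since $T\ge0$, the same holds for $\mu\ln(1+T)$. Applying this to $A^{-1}$ handles the other term of $\Phi$. □

Set $\tilde g(x,\mu)=\Phi(A(x),\mu)$ when $A(x)\in S_n^{++}$, and $\tilde g(x,\mu)=\infty$ otherwise. The following method is a version of the SPG method of Zhang and Chen [18]. It uses no problem constants.

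**Smoothing method.** Choose $x^0\in\mathcal X_+$ and set $\mu_0=1$. For $k=0,1,\dots$, do the following.

1. Put $y(\alpha)=\Pi(x^k-\alpha\nabla_x\tilde g(x^k,\mu_k))$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\tilde g(y(\alpha),\mu_k)\le\tilde g(x^k,\mu_k)-\frac{\|y(\alpha)-x^k\|^2}{2\alpha}. \tag{4.3}$$
2. Set $x^{k+1}=y(\alpha_k)$ and $\rho_k=\|x^{k+1}-x^k\|/\alpha_k$.
3. If $\rho_k\le\mu_k$, set $\mu_{k+1}=\mu_k/2$. Otherwise set $\mu_{k+1}=\mu_k$.

Let $k_0<k_1<\cdots$ be the indices with $\rho_k\le\mu_k$, so that $\mu_{k_j}=2^{-j}$. The points $x^{k_j+1}$ correspond to the outer iterates of the SPG method. They have the same accumulation points as $x^{k_j}$.

**THEOREM 4.2.** *Under the standing assumptions on (1.1), the smoothing method is well defined for every $x^0\in\mathcal X_+$. Its iterates stay in a compact subset of $\mathcal X_+$, and $\mu_k\to0$. Every accumulation point of $\{x^{k_j}\}$ is Clarke stationary.*

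*Proof.* Put $F_k=\tilde g(x^k,\mu_k)$. As long as the method is defined, (4.3) and Proposition 4.1(i) give

$$g^*\le g(x^{k+1})\le F_{k+1}\le F_k-\tfrac12\alpha_k\rho_k^2 . \tag{4.4}$$

Hence the iterates lie in the compact set $\Omega=\{x\in\mathcal X: f(x)\le n^2f(x^0)\}$. Choose $\delta>0$ such that $K=\{x\in\mathcal X:\operatorname{dist}(x,\Omega)\le\delta\}$ is contained in $\mathcal X_+$. By Proposition 4.1(ii), $\|\nabla_x\tilde g\|\le C_0$ on $K$, uniformly in $\mu$. Let $\omega_\mu$ be the modulus of continuity of $\nabla_x\tilde g(\cdot,\mu)$ on $K$.

Write $s(\alpha)=\|y(\alpha)-x^k\|\le\alpha C_0$. If $\alpha C_0\le\delta$, the segment from $x^k$ to $y(\alpha)$ lies in $K$. The projection inequality then gives

$$\tilde g(y(\alpha),\mu_k)-\tilde g(x^k,\mu_k)\le-s(\alpha)^2/\alpha+\omega_{\mu_k}(s(\alpha))\,s(\alpha). \tag{4.5}$$

So (4.3) holds if, in addition, $\omega_{\mu_k}(\alpha C_0)\le s(\alpha)/(2\alpha)$.

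The function $s(\alpha)$ is nondecreasing, and $s(\alpha)/\alpha$ is nonincreasing [1, Theorem 10.9]. If $s(1)=0$, the step $\alpha=1$ is accepted. Otherwise $s(\alpha)/\alpha\ge s(1)>0$, and all sufficiently small steps are accepted. The method is therefore well defined.

Suppose that $\mu_k=\mu$ for all large $k$. Then $\rho_k>\mu$ for these $k$, so (4.4) forces $\alpha_k\to0$. For large $k$, the step $2\alpha_k$ was rejected, although $s(2\alpha_k)/(2\alpha_k)\ge\rho_k/2>\mu/2$. This contradicts the acceptance criterion above. Hence $\mu_k\to0$.

Let $G_k=G(A(x^k),\mu_k)$ and $\xi_k=\nabla_x\tilde g(x^k,\mu_k)$. For $y\in\mathcal X$, the projection inequality gives $\langle\xi_k,x^{k+1}-y\rangle\le\rho_k\operatorname{diam}\mathcal X$. Also $\langle\xi_k,x^k-x^{k+1}\rangle\le C_0\rho_k$. Adding these at $k=k_j$ yields

$$\Gamma(x^{k_j},G_{k_j})\le C2^{-j}. \tag{4.6}$$

Stationarity follows from Proposition 4.1(ii) and the continuity of $\Gamma$. □

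We can now prove the main result. Its constants depend on the problem and on $x^0$, but not on $k$.

**THEOREM 4.3.** *Let $\{x^k\}$ be generated by the smoothing method from $x^0\in\mathcal X_+$.*

*(i) In Problem I,*

$$0\le f(x^k)-f^*\le\frac C{\sqrt{k+1}}\qquad\text{for all }k .$$

*In particular, every accumulation point of the whole sequence is a global minimizer.*

*(ii) If Problem I is orthonormal, there are $x^*\in\mathcal X$ with $f(x^*)=1$ and $\theta\in(0,1)$ such that*

$$\|x^k-x^*\|+f(x^k)-f^*\le C\theta^k\qquad\text{for all }k . \tag{4.7}$$

*(iii) In Problem II, if $x^0$ is symmetric, then (4.7) holds for some $\theta\in(0,1)$ with $x^*=a^*$, the unique minimizer over all of $\mathcal X$.*

*Proof.* In both problems $A(\cdot)$ is polynomial. By Proposition 4.1(ii) and (iii), the Hessian of $\tilde g(\cdot,\mu)$ has norm at most $C/\mu$ on the set $K$ of the preceding proof. The last term in (4.5) can therefore be replaced by $Cs(\alpha)^2/\mu_k$, and so $\alpha_k\ge\mu_k/C$. For $k_j<k<k_{j+1}$ we have $\rho_k>\mu_k=2^{-j-1}$, so (4.4) gives

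$$F_k-F_{k+1}\ge8^{-j}/C . \tag{4.8}$$

(i) Let $B$ be the matrix $A(x)$ at a global minimizer $x=(w,a)$. Since $\sum_iw_i^2\le1$, Proposition 2.2 and (4.6) give $-\langle G_{k_j},B\rangle\le C2^{-j}$. By Proposition 4.1(iv),

$$F_{k_j}-g^*\le C2^{-j}. \tag{4.9}$$

Together with (4.4) and (4.8), this gives $k_{j+1}-k_j\le C4^j$, and hence $k_{j+1}\le C4^j$. For $k_j\le k<k_{j+1}$ we conclude that

$$g(x^k)-g^*\le F_{k_j}-g^*\le C2^{-j}\le C(k+1)^{-1/2}.$$

Since $f=e^g$ is bounded on $\Omega$, this proves (i), after enlarging $C$ to cover $k<k_0$.

(ii) Fix $k=k_j$, and write $\mu=2^{-j}$, $A=A(x^k)$ and $G=G_k$. Proposition 4.1(iv) with $B=I$ gives

$$0\le\Phi_0(A,\mu)\le-\sigma_+\operatorname{tr}G .$$

In particular $\operatorname{tr}G\le0$. The matrix $H=A-\lambda_1(A)I$ belongs to $\mathcal L$, and $\|H\|=\lambda_1(A)-\lambda_n(A)\le\lambda_1(A)g(x^k)$. By Proposition 2.4 and (4.6),

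$$\Phi_0(A,\mu)\le-\lambda_1(A)\operatorname{tr}G=\langle G,H\rangle\le C\mu\,g(x^k).$$

Since $g^*=0$, (4.9) shows that $g(x^k)/\mu$ is bounded. The lower bound in (4.2) therefore gives $\Phi_0(A,\mu)\ge g(x^k)^2/(C\mu)$. Consequently

$$g(x^k)\le C\mu^2,\qquad\Phi_0(A,\mu)\le C\mu^3 .$$

By (4.3), $\Phi_0(A(x^{k+1}),\mu)\le C\mu^3$ as well. The two bounds in (4.2) now give, in turn,

$$g(x^{k+1})\le C\mu^2,\qquad \Phi_0(A(x^{k+1}),\mu/2)\le C\mu^3 .$$

As $\Phi_0\ge0$, the total decrease of $\tilde g(\cdot,\mu/2)$ over the iterations $k_j<k\le k_{j+1}$ is at most $C8^{-j}$. By (4.8), $k_{j+1}-k_j$ is bounded independently of $j$. By (4.3) and $\alpha_k\le1$, each of these iterations satisfies $\|x^{k+1}-x^k\|^2\le C8^{-j}$. The step lengths thus decay geometrically in $k$. Together with (4.9), this proves (ii).

(iii) The isometry $J$ preserves $\mathcal X$ and $\tilde g$, so it commutes with $\Pi$ and $\nabla_x\tilde g$. All iterates are therefore symmetric. Theorems 3.4 and 4.2 give $x^{k_j}\to a^*$. Hence the monotone sequence $F_k$ tends to $g^*$. By (4.4) and the uniqueness of the minimizer, $x^k\to a^*$.

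By Propositions 3.1 and 4.1(v), there is a ball about $a^*$ on which $\tilde g-g$ and its first two derivatives are $O(\mu^2)$. On a possibly smaller ball, the Hessians of $\tilde g(\cdot,\mu)$ are thus bounded uniformly in $\mu$. For large $k$, all trial points with $\alpha$ below a fixed threshold lie in this ball. The argument for (4.5) then gives $\alpha_k\ge1/C$.

The vector

$$\zeta_k=(x^k-x^{k+1})/\alpha_k-\nabla_x\tilde g(x^k,\mu_k)$$

belongs to $N_{\mathcal X}(x^{k+1})$. For large $k$, it satisfies $\|\nabla g(x^{k+1})+\zeta_k\|\le C(\rho_k+\mu_k^2)$. Taking $k=k_j$ and applying (3.2), we get

$$F_{k_j+1}-g^*\le g(x^{k_j+1})-g^*+C4^{-j}\le C4^{-j}.$$

Each iteration with $k_j<k<k_{j+1}$ decreases $F_k$ by at least $4^{-j}/C$, so $k_{j+1}-k_j$ is bounded. Also, (4.4) gives $\|x^{k+1}-x^k\|^2\le C4^{-j}$ for $k_j<k\le k_{j+1}$. These estimates prove (4.7). □

**COROLLARY 4.4.** *In Problem II, let $a\in\mathcal X_+$ be arbitrary and set $x^0=(a+Ja)/2$. Then $f(x^0)\le f(a)$, and the smoothing method converges R-linearly to the global minimizer.*

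*Proof.* Combine Theorem 3.3 and Theorem 4.3(iii). □

**Remark 4.1.** The equally spaced, Gauss, Gauss–Lobatto, Chebyshev and Clenshaw–Curtis points used in [4] are all symmetric, so Theorem 4.3(iii) applies to them directly. We have not excluded nonsymmetric stationary points of Problem II, since Corollary 4.4 avoids them. We make no claim about how the constants depend on $n$.

## 5. Examples

The first example shows that Theorem 4.3 covers problems outside the reach of [4, Corollary 3.7].

**EXAMPLE 5.1.** In Problem I, take $\ell=n=2$ and $p(\tau)=(1,\sqrt2\,\tau)^T$. This basis is orthonormal for the Chebyshev probability measure. The matrix $A(w,a)$ is a multiple of $I$ exactly when

$$a_1a_2=-\tfrac12,\qquad w_1^2a_1+w_2^2a_2=0 .$$

The minimizers thus form arcs whose nodes lie on a hyperbola. Hence $f$ is not quasi-convex, and so not pseudo-convex, near any minimizer. The two eigenvalues also coincide at every minimizer. Nevertheless, the method converges R-linearly to a minimizer from every point of $\mathcal X_+$.

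Different local minima were observed numerically in [4] for unit weights and $\ell>n$. The next example proves that they exist. It shows that the weights cannot be fixed in Theorem 2.3, and that $\ell=n$ cannot be dropped from Theorem 3.4.

**EXAMPLE 5.2.** Take unit weights, the monomial basis, $n=3$, $\ell=5$ and $a=(-1,-1,0,1,1)$. The Gram matrix splits into the blocks

$$\begin{pmatrix}5&4\\4&4\end{pmatrix}\quad\text{and}\quad(4),$$

so $f(a)=(9+\sqrt{65})/(9-\sqrt{65})>18$. The first block has unit eigenvectors $(u_0,u_1)$ and $(u_1,-u_0)$, with $u_0>u_1>0$. The only $G\in\mathcal G(A(a))$ gives

$$q(\tau)=\langle G,p(\tau)p(\tau)^T\rangle=\frac{(u_0+u_1\tau^2)^2}{\lambda_1}-\frac{(u_1-u_0\tau^2)^2}{\lambda_3}.$$

The derivative of $q$ with respect to $\tau^2$ is positive at $\tau^2=0$. At $\tau^2=1$ it equals $(u_1^2-u_0^2)/2<0$, by the eigenvector equations $4(u_0+u_1)=\lambda_1u_1$ and $4(u_1-u_0)=-\lambda_3u_0$. Thus $-1,0,1$ are strict local minimizers of $q$ on $[-1,1]$.

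For every feasible $b\ne a$ near $a$, it follows that

$$\langle G,A(b)\rangle=\sum_iq(b_i)>\sum_iq(a_i)=0 .$$

By (2.1), $f(b)>f(a)$. So $a$ is a symmetric strict local minimizer. It is not global, because the nodes $(-1,0,0,0,1)$ give eigenvalues $6,2,1$.

**EXAMPLE 5.3.** Let $Y$ be the vector of orthonormal real spherical harmonics of degree at most $t$ on $\mathbb S^2$, where $t\ge1$. On each of $\ell\ge t+1$ circles $z_3=a_i$, place $2t+1$ equally spaced points with the common weight $w_i$. The least squares Gram matrix has the form (1.2), where $M(\tau)$ is $2t+1$ times the mean of $YY^T$ over the circle $z_3=\tau$.

The entries of $M$ are polynomials of degree at most $2t$, and $M(\tau)\neq0$ because $Y$ contains a constant. So (M1) holds with $d=t+1$. Property (M2) holds because $\prod_{j=1}^t(z_3-\tau_j)$ vanishes on $t$ prescribed circles. Finally, $\int_{-1}^1M(\tau)\,d\tau$ is a positive multiple of $I$.

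By Theorem 4.3(ii), optimizing the heights and weights from any nonsingular start converges R-linearly to condition number one. Our global results do not cover points that move independently on the sphere.
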